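\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title[Homogenization of Accelerated Gossip]{Homogenization of Accelerated Gossip to the Euler--Poisson--Darboux Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Berthier and Li proved that on a lattice, the Jacobi polynomial gossip iteration approaches the fundamental solution of the Euler--Poisson--Darboux (EPD) equation, which is uniform on an ellipsoid. Their local theorem involves a sinc filter and gives no rate, and they asked whether the same limit holds on disordered graphs. We show that on any network with a density in $\R^d$, the unfiltered local limit holds if and only if the random walk satisfies a central limit theorem and has the matching return probability. This covers supercritical percolation clusters, where we bound the squared $\ell^2$ error by $O(n^{-d-1/2+\delta})$ for every $\delta>0$. On lattices, we show that this error is equivalent to an explicit constant times $n^{-d-2/3}$. We also settle their conjecture on general recursion coefficients: it is false as stated, and true under a mild condition on the variation of the coefficients.
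\end{abstract}

\maketitle

\section{Introduction}

Many decentralized algorithms rest on one primitive: the nodes of a network must average their values while talking only to their neighbors. Methods for this task are called gossip algorithms. The simplest one \cite{Boyd} applies a local averaging matrix $W$ again and again. On a network with a $d$-dimensional geometry it behaves like the heat equation, so that after $n$ rounds a value has only spread to distance $\sqrt n$.

Momentum removes this obstacle. Berthier, Bach and Gaillard \cite{BBG} introduced a second-order recursion, the Jacobi polynomial iteration, and found the exponent of its convergence rate on graphs of spectral dimension $d$. Berthier and Li \cite{BL} then identified its shape on lattices. They related it to the Euler--Poisson--Darboux (EPD) equation
\[
\partial_{tt}u+\frac{d+1}{t}\,\partial_t u=\nabla_y\cdot(Q\nabla_y u)\,,
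\]
whose fundamental solution is
\begin{equation}\label{eq:u}
u(t,y)=\frac{1}{|B|(\det Q)^{1/2}\,t^d}\,\one_{\{\langle y,Q^{-1}y\rangle\leq t^2\}}\,.
\end{equation}
Here $|B|$ is the volume of the unit ball. Their main result \cite[Theorem 4]{BL} concerns a symmetric, aperiodic, translation-invariant averaging on $\Z^d$. It states that the Jacobi iterates $x_n$, started from a unit mass at the origin, satisfy
\begin{equation}\label{eq:BL}
\sum_{v\in\Z^d}\big(x_n(v)-(u(n,\cdot)*\psi)(v)\big)^2=o(n^{-d})\,,\qquad \psi(y)=\prod_{i=1}^d\frac{\sin\pi y_i}{\pi y_i}\,.
\end{equation}
They left open whether the filter $\psi$ can be dropped (their Remark 1), whether other recursion coefficients give the same limit (their Remark 3), and whether the limit survives on disordered graphs (their Section 3.6). We know of no later progress on these questions.

\para{Contributions.} We answer the three questions and make \eqref{eq:BL} quantitative. For a network with vertex set $V\subset\R^d$ of density $\rho$, consider the unfiltered error
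\begin{equation}\label{eq:err}
\mathrm{Err}_n=\sum_{v\in V}\big(x_n(v)-\rho^{-1}u(n,v)\big)^2\,.
\end{equation}

Our first result is an exact criterion (Theorem~\ref{thm:hom}). We have $\mathrm{Err}_n=o(n^{-d})$ if and only if the random walk driven by $W$ has a Gaussian limit of covariance $Q$ and the corresponding asymptotic return probability. No translation invariance is needed. The criterion holds for the Jacobi iteration and for a large class of other second-order iterations. It does not hold for the whole class conjectured in \cite{BL}, for which we give a counterexample (Proposition~\ref{prop:counter}).

We then give rates for the Jacobi iteration. On supercritical percolation clusters, almost surely,
\[
\mathrm{Err}_n=O(n^{-d-1/2+\delta})\qquad\text{for every }\delta>0
\]
(Theorem~\ref{thm:perc}). On lattices, $n^{d+2/3}\,\mathrm{Err}_n$ converges to an explicit constant, which is positive with a single exception in dimension one (Theorem~\ref{thm:lattice}). The lattice result needs neither the filter nor aperiodicity, and its remaining assumptions are necessary. As an application, we obtain the leading constant in the convergence rate of accelerated gossip on disordered networks, where only the exponent was known.

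\para{Structure of the paper.} Section~\ref{sec:setting} defines the networks and the iterations. Section~\ref{sec:heur} explains the results informally and discusses earlier work. Section~\ref{sec:results} contains the statements. The proofs are in the appendices.

\para{Notation.} We write $\one_v$ for the indicator of a vertex $v$, $\|\cdot\|$ for the norm of $\ell^2(V)$ or an operator norm, and $|\xi|_Q=\langle\xi,Q\xi\rangle^{1/2}$. Functions on $\R^d$ are restricted to $V$ when needed. Fourier transforms use the kernel $e^{i\langle\xi,y\rangle}$. Positive constants $c,C$ may change from line to line.

\section{Setting}\label{sec:setting}

\noindent\textbf{Networks.} A \emph{network} is a pair $(V,W)$ as follows. The set $V\subset\R^d$ is locally finite, contains $0$, and has a density $\rho\in(0,\infty)$:
\begin{equation}\label{eq:density}
r^{-d}\sum_{v\in V}f(v/r)\xrightarrow[r\to\infty]{}\rho\int_{\R^d}f\qquad\text{for all }f\in C_c(\R^d)\,.
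\end{equation}
It follows that $|V\cap B(0,r)|\leq Cr^d$ for $r\geq1$. Hence \eqref{eq:density} extends to Borel functions that are continuous almost everywhere and bounded by a Gaussian. The matrix $W=(W(v,w))_{v,w\in V}$ is symmetric and non-negative, and its rows sum to $1$. It is thus a self-adjoint contraction of $\ell^2(V)$. It has \emph{finite range} if $|v-w|$ is bounded on its support. We have two main examples.

\emph{Lattices.} Here $V=\Z^d$, $\rho=1$ and $Wx=\omega*x$. The probability vector $\omega$ is symmetric, and its support is finite and generates $\Z^d$. We set $Q=\sum_v\omega(v)vv^\top$.

\emph{Percolation clusters.} Let $d\geq2$ and $a_{\min}\in(0,1]$. Give the nearest-neighbor edges of $\Z^d$ i.i.d.\ conductances $\mathbf a(v,w)\in\{0\}\cup[a_{\min},1]$, positive with probability larger than the bond percolation threshold. Let $V$ be the infinite cluster, and condition on $0\in V$. Fix $D\geq2d$, set $W(v,w)=\mathbf a(v,w)/D$ for neighbors, and put the remaining mass on the diagonal. By the ergodic theorem, \eqref{eq:density} holds almost surely, with $\rho$ the probability that a given site lies in the infinite cluster.

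\para{Iterations.} We study
\begin{equation}\label{eq:iteration}
x_0=\one_0\,,\qquad x_{n+1}=a_nWx_n+b_nx_n-c_nx_{n-1}\,,\qquad a_n+b_n-c_n=1\,,\quad c_0=0\,.
\end{equation}
Thus $x_n=P_n(W)\one_0$ for a polynomial $P_n$ with $P_n(1)=1$. The \emph{Jacobi iteration} of \cite{BBG} is the case
$P_n=P_n^{(d/2,0)}/P_n^{(d/2,0)}(1)$, where $P_n^{(\alpha,\beta)}$ are the Jacobi polynomials \cite{Szego}. Its coefficients satisfy
\begin{equation}\label{eq:coeffs}
a_n\to2\,,\qquad c_n=1-\frac{d+1}{n}+o\Big(\frac1n\Big)\,,
\end{equation}
see \cite[Section 3.4]{BL}. The conjecture of \cite[Remark 3]{BL} is that \eqref{eq:coeffs} alone implies the EPD limit.

We call an iteration \emph{admissible} on $(V,W)$ in either of two cases:
\begin{itemize}
\item[(J)] it is the Jacobi iteration;
\item[(G)] it satisfies \eqref{eq:coeffs}, $-1$ is not in the spectrum of $W$, and
\begin{equation}\label{eq:variation}
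\sum_{j=n}^{2n}|a_{j+1}-a_j|\xrightarrow[n\to\infty]{}0\,.
\end{equation}
\end{itemize}
Condition \eqref{eq:variation} holds if $a_n$ is monotone, or if $a_n=2+\mathrm{const}/n+o(1/n)$. The spectral condition holds on aperiodic lattices, and on percolation clusters when $D>2d$.

\para{Goal.} We compare $x_n$ with $\rho^{-1}u(n,\cdot)$. The squared norm of the latter is of order $n^{-d}$, so $n^d\,\mathrm{Err}_n$ measures the relative squared error.

\section{Heuristic Derivations and Discussions}\label{sec:heur}

This section is informal, and the proofs do not rely on it.

\subsection{From the heat equation to the EPD equation}

Set $T=\sqrt{2(I-W)}$, which plays the role of the frequency $|\xi|_Q$. Simple gossip is close to $e^{-tT^2/2}\one_0$. Accelerated gossip is close to $\Lambda(nT)\one_0$, where $\Lambda$ is the Bessel-type function defined by $\widehat u(t,\xi)=\Lambda(t|\xi|_Q)$. Now $\Lambda$ can be approximated by combinations of Gaussians, and a Gaussian is a mixture of dilates of $\Lambda$. So a limit theorem for either algorithm should give one for the other.

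\subsection{The exponents $1/2$ and $2/3$}

The jump of $u(n,\cdot)$ at the boundary of the ellipsoid puts a fraction $1/(nk)$ of its squared norm at frequencies above $k$. Suppose that at frequency $k$, the network agrees with the continuum up to a relative error $k^\gamma$. After $n$ steps the phase error is $nk^{1+\gamma}$. The frequencies above $n^{-1/(1+\gamma)}$ are then lost, and $n^d\,\mathrm{Err}_n$ should be at most of order $n^{-\gamma/(1+\gamma)}$. Symmetric lattices have $\gamma=2$. On percolation clusters, the available heat kernel estimates allow any $\gamma<1$.

\subsection{Related results and methods}

The local central limit theorem on percolation clusters is due to Barlow and Hambly \cite{BH}. Dario and Gu \cite{DG} proved the quantitative version that we use. For waves in random media, long-time homogenization with smooth data is studied in \cite{BG,DGR}. Our initial condition is a Dirac mass, our limit is discontinuous, and we work from heat kernel estimates without using correctors. Rates governed by a dispersive layer of width $n^{1/3}$ are classical for finite difference schemes \cite{BT}.

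Several of our tools are borrowed. The approximation step in Theorem~\ref{thm:hom} is Karamata's method \cite{Karamata}. Aptekarev \cite{Aptekarev} derived Mehler--Heine formulas from conditions on recurrence coefficients. Our decay estimate uses a variant of the Tur\'an determinants, in the spirit of M\'at\'e and Nevai \cite{MN}. The counterexample is a resonance of Wigner--von Neumann type \cite{vNW}. The rate on percolation clusters uses Peller's operator Lipschitz inequality \cite{AP}. The lattice computation starts from the Fourier approach of \cite{BL}.

\subsection{Open problems}

We do not claim that the exponent $1/2$ is optimal on percolation clusters. For random geometric graphs, Theorem~\ref{thm:hom} reduces the question to a statement about the random walk, which we do not prove here. We do not treat asynchronous communication.

\section{Rigorous convergence results}\label{sec:results}

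\subsection{Simple gossip and the heat equation}

Let $p_t(v,w)$ be the entries of $e^{t(W-I)}$, the continuous-time version of simple gossip, and write $p_t=p_t(\cdot,0)$. Let $g_t$ be the centered Gaussian density with covariance $tQ$. We use the following known result, in which time has been rescaled by the factor $D$.

\begin{thm}[Dario and Gu, {\cite[Theorem 1]{DG}}]\label{thm:DG}
For percolation clusters, there is a deterministic positive multiple $Q$ of the identity with the following property. For each $\gamma\in(0,1)$, there are constants $c,C$ and random times $t_0(w)$, $w\in\Z^d$, with $\mathbb P(t_0(w)\geq t)\leq C\exp(-t^c/C)$, such that
\[
\big|p_t(v,w)-\rho^{-1}g_t(v-w)\big|\leq Ct^{-(d+\gamma)/2}\exp\Big(-\frac{|v-w|^2}{Ct}\Big)
\]
for all $v,w\in V$ and $t\geq\max(t_0(w),C|v-w|)$.
\end{thm}

\subsection{Second-order iterations and the Euler--Poisson--Darboux equation}

\begin{thm}[Homogenization]\label{thm:hom}
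Let $(V,W)$ be a network, $Q$ a positive definite matrix, and $x_n$ an admissible iteration. The following are equivalent.
\begin{enumerate}
\item[(i)] As $t\to\infty$, $\sum_vp_t(v)\delta_{v/\sqrt t}\to g_1(y)\,\diff y$ weakly, and $t^{d/2}p_t(0)\to\rho^{-1}g_1(0)$.
\item[(ii)] As $t\to\infty$, $\sum_{v\in V}\big(p_t(v)-\rho^{-1}g_t(v)\big)^2=o(t^{-d/2})$.
\item[(iii)] As $n\to\infty$, $\sum_{v\in V}\big(x_n(v)-\rho^{-1}u(n,v)\big)^2=o(n^{-d})$.
\end{enumerate}
\end{thm}

Condition (i) holds on lattices by the classical limit theorems, which need no aperiodicity in continuous time. It holds almost surely on percolation clusters by Theorem~\ref{thm:DG} and \eqref{eq:density}. It also holds almost surely on $\Z^d$, $d\geq2$, when $W$ is built as above from stationary ergodic conductances in $(0,1]$ with $\mathbb E[\mathbf a^{-q}]<\infty$ for some $q>d/2$ \cite[Theorems 1.3 and 1.4]{ACS}. In all these cases, accelerated gossip has the EPD limit, with the same effective matrix $Q$ as simple gossip.

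The next result shows that our assumptions cannot simply be dropped.

\begin{proposition}\label{prop:counter}
Let $V=\Z^d$ and $Wx=\omega*x$, where $\omega$ is a finitely supported, centered probability vector with invertible covariance $Q$.
\begin{enumerate}
\item Suppose that $\widehat\omega$ vanishes somewhere, as it does for the aperiodic triangular lattice. Take
\[
c_n=\frac{n}{n+d+1}\,,\qquad b_n=(-1)^n\frac{d+2}{n+d+3}\,,\qquad a_n=1+c_n-b_n\,.
\]
Then \eqref{eq:coeffs} holds and $a_n=2+O(1/n)$, but $\|x_n\|_{\ell^1}\to\infty$.
\item If $\omega$ is not symmetric, then $\|x_n\|_{\ell^1}$ grows exponentially for the Jacobi iteration.
\end{enumerate}
In both cases, \eqref{eq:BL}, statement \textup{(iii)}, and the weak convergence of $\sum_vx_n(v)\delta_{v/n}$ all fail.
\end{proposition}

Part (1) disproves the conjecture of \cite[Remark 3]{BL}. It also shows that the sums in \eqref{eq:variation} cannot merely be assumed bounded. The spectral condition in (G) is needed too: on the standard grid with $b_n=0$, each $x_n$ is supported on one parity class, so (iii) fails.

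\subsection{Rates of convergence to the EPD equation}

\begin{thm}[Percolation clusters]\label{thm:perc}
Consider the Jacobi iteration on a percolation cluster, with $Q$ as in Theorem~\ref{thm:DG}. Almost surely, for every $\delta>0$,
\[
\sum_{v\in V}\big(x_n(v)-\rho^{-1}u(n,v)\big)^2=O\big(n^{-d-1/2+\delta}\big)\,.
\]
\end{thm}

\begin{thm}[Lattices]\label{thm:lattice}
Consider the Jacobi iteration on a lattice. For a unit vector $\sigma$, set
\[
\kappa(\sigma)=\frac1{24}\Big(\sum_{v}\omega(v)\langle Q^{-1/2}v,\sigma\rangle^4-1\Big)\geq0\,.
\]
Then
\[
\lim_{n\to\infty}n^{d+2/3}\sum_{v\in\Z^d}\big(x_n(v)-u(n,v)\big)^2=\frac{2}{\Gamma(1/3)\,|B|^2(\det Q)^{1/2}}\int_{S^{d-1}}\kappa(\sigma)^{1/3}\,\diff\sigma\,,
\]
where $\diff\sigma$ is the surface measure (the counting measure if $d=1$). The limit is positive unless $d=1$ and $\omega=\frac12(\one_1+\one_{-1})$. It is unchanged if $u(n,\cdot)$ is replaced by $u(n,\cdot)*\psi$.
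\end{thm}

\begin{remark}
Aperiodicity is regarded as necessary in \cite{BL}, but Theorem~\ref{thm:lattice} does not need it. The reason is that $|P_n(-1)|$ is of order $n^{-d/2}$ for the Jacobi iteration, which damps the parity oscillation. Symmetry is necessary by Proposition~\ref{prop:counter}. The support of $\omega$ must also generate $\Z^d$, since otherwise $x_n$ vanishes on a positive fraction of the ellipsoid.
\end{remark}

\begin{remark}
On percolation clusters, the $\ell^2$ norm cannot be replaced by the supremum norm. For Bernoulli percolation with parameter less than $1$, there is a positive probability that $0$ and some $v\neq0$ are leaves attached to the same vertex of $V$. Then $\one_0-\one_v$ is an eigenvector of $W$, and $x_n(0)-x_n(v)=P_n(1-1/D)$. For the Jacobi iteration, this is of order $n^{-(d+1)/2}\gg n^{-d}$ along a subsequence, by Darboux's formula \cite[Theorem 8.21.8]{Szego}.
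\end{remark}

\subsection{Application: sharp rates on disordered networks}

\begin{coro}\label{coro}
Under the equivalent conditions of Theorem~\ref{thm:hom},
\[
\sum_{v\in V}x_n(v)^2\underset{n\to\infty}{\sim}\frac{1}{\rho\,|B|(\det Q)^{1/2}}\,\frac1{n^d}\,.
\]
If moreover $W$ has finite range, then $\|x_n-\rho^{-1}u(n,\cdot)\|_{\ell^1}\to0$, and $\sum_vx_{\lfloor t/\varepsilon\rfloor}(v)\delta_{\varepsilon v}\to u(t,y)\,\diff y$ weakly as $\varepsilon\to0$, for all $t>0$.
\end{coro}

If the nodes start from i.i.d.\ values of unit variance, then $\sum_vx_n(v)^2$ is the mean squared error at node $0$. It is thus asymptotically the error of the exact average over the nodes of the ellipsoid. This extends \cite[Theorem 3 and Corollary 1]{BL} beyond lattices, and sharpens the exponent found in \cite{BBG} for percolation clusters.

\appendix

\section{The fundamental solution of the EPD equation}

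The Fourier transform of \eqref{eq:u} is $\widehat u(t,\xi)=\Lambda(t|\xi|_Q)$ \cite[Proposition 2]{BL}, where
\[
\Lambda(z)=2^{d/2}\,\Gamma(d/2+1)\,z^{-d/2}J_{d/2}(z)\,.
\]
This is an entire function of $z^2$. It satisfies $\Lambda(0)=1$ and $(z^{d+1}\Lambda')'=-z^{d+1}\Lambda$. The standard asymptotics of Bessel functions \cite[Section 1.71]{Szego} give, for $z\geq0$,
\begin{gather}
|\Lambda(z)|+|\Lambda'(z)|+|\Lambda''(z)|\leq C(1+z)^{-(d+1)/2}\,,\label{eq:decay}\\
z^{(d+1)/2}\Lambda(z)=A\cos\Big(z-\frac{(d+1)\pi}{4}\Big)+o(1)\quad\text{as }z\to\infty\,,\qquad A^2=\frac{2(2\pi)^d}{\pi|B|^2}\,.\label{eq:bessel}
\end{gather}

Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $u_{n,k}$ be the Schwartz function with Fourier transform $\Lambda(n|\xi|_Q)\,\varphi(|\xi|_Q/k)$.

\begin{lem}\label{lem:smooth}
For $1/n\leq k\leq1$, we have $\sum_{v\in\Z^d}(u_{n,k}(v)-u(n,v))^2\leq Cn^{-d-1}/k$.
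\end{lem}

\begin{proof}
We have $u_{n,k}=u(n,\cdot)*k^d\Phi(k\,\cdot)$ for a fixed Schwartz function $\Phi$ of integral $1$. Let $\ell(v)$ be the distance from $v$ to the boundary of the ellipsoid. The function $u(n,\cdot)$ is bounded by $Cn^{-d}$ and is constant on the open ball $B(v,\ell(v))$. Hence
\[
|u_{n,k}(v)-u(n,v)|\leq Cn^{-d}(1+k\ell(v))^{-d}\,.
\]
For $\ell\geq1$, at most $C\ell(n+\ell)^{d-1}$ integer points satisfy $\ell(v)\leq\ell$. For $\ell=2^j/k$, this number is at most $C2^{jd}n^{d-1}/k$. The sum is therefore at most $Cn^{-2d}\sum_{j\geq0}2^{-2jd}\,2^{jd}n^{d-1}/k$.
\end{proof}

\section{Estimates on the polynomials}

Let $T=\sqrt{2(I-W)}$ and $Y_n(z)=P_n(1-z^2/2)$, so that $x_n=Y_n(T)\one_0$ and $p_t=e^{-tT^2/2}\one_0$. Let $\mu$ be the spectral measure of $T$ at $\one_0$. It is a probability measure on $[0,2]$, and $\|F(T)\one_0\|^2=\int F^2\,\diff\mu$. Since $p_t(0)=\int e^{-tz^2/2}\,\diff\mu(z)$, the bound $p_t(0)=O(t^{-d/2})$ is equivalent to
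\begin{equation}\label{eq:S}
\mu([0,r])\leq Cr^d\qquad\text{for all }r>0\,.
\end{equation}
Under \eqref{eq:S}, a dyadic decomposition gives, for each $m>d$ and all $r,k>0$,
\begin{equation}\label{eq:moments}
\int(1+rz)^{-m}\,\diff\mu(z)\leq Cr^{-d}\,,\qquad\int_{z\geq k}z^{-m}\,\diff\mu(z)\leq Ck^{d-m}\,.
\end{equation}

\subsection{The Jacobi iteration}

\begin{lem}\label{lem:jacobi}
For the Jacobi iteration,
\begin{equation}\label{eq:hilb}
|P_n(\cos\theta)-\Lambda(n\theta)|\leq C\theta\,(1+n\theta)^{-(d+1)/2}\,,\qquad0\leq\theta\leq\pi/2\,.
\end{equation}
If \eqref{eq:S} holds, then for all $n\geq2$ and $k>0$,
\begin{equation}\label{eq:tail}
\int_{z\geq k}Y_n^2\,\diff\mu\leq Cn^{-d-1}\big(k^{-1}+\log n\big)\,.
\end{equation}
\end{lem}

\begin{proof}
Let $N=n+(d+2)/4$. We divide the Hilb-type formula \cite[Theorem 8.21.12]{Szego} by $\sin^{d/2}(\theta/2)\,P_n^{(d/2,0)}(1)$. Uniformly on $(0,\pi/2]$, this gives
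\[
P_n(\cos\theta)=\Big(\frac{\theta/2}{\sin(\theta/2)}\Big)^{d/2}\Big(\frac{\theta}{\sin\theta}\Big)^{1/2}\Lambda(N\theta)+O\big(\theta^2(1+n\theta)^{-(d+3)/2}\big)\,.
\]
The prefactor is $1+O(\theta^2)$, so \eqref{eq:hilb} follows from \eqref{eq:decay}.

Write $z=2\sin(\theta/2)$, so that $Y_n(z)=P_n(\cos\theta)$. For $\theta\leq\pi/2$ we have $Y_n(z)^2\leq C(nz)^{-d-1}$. By \eqref{eq:moments}, this range contributes at most $Cn^{-d-1}/k$ to \eqref{eq:tail}.

For $\theta\geq\pi/2$, we use $P_n^{(d/2,0)}(-\lambda)=(-1)^nP_n^{(0,d/2)}(\lambda)$, the bounds of \cite[Theorem 7.32.2]{Szego}, and $P_n^{(d/2,0)}(1)\asymp n^{d/2}$. They give
\[
P_n(\cos\theta)^2\leq Cn^{-d}\big(1+n(\pi-\theta)\big)^{-1}\,.
\]
As $W$ has non-negative entries, comparing power series yields
\[
\int e^{-t(1+\cos\theta)}\,\diff\mu=\langle\one_0,e^{-t}e^{-tW}\one_0\rangle\leq p_t(0)\leq Ct^{-d/2}\,.
\]
Taking $t=r^{-2}$, we get $\mu(\pi-\theta\leq r)\leq C\min(r^d,1)\leq Cr$. So this range contributes at most $Cn^{-d-1}\log n$.
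\end{proof}

\subsection{General coefficients}

Fix $z\geq0$, and write $y_n=Y_n(z)$ and $h_n=a_n/2$. The recursion reads
\begin{equation}\label{eq:rec}
y_0=1\,,\qquad y_{n+1}-y_n=c_n(y_n-y_{n-1})-h_nz^2y_n\,.
\end{equation}

\begin{lem}\label{lem:MH}
Under \eqref{eq:coeffs}, we have $|y_n|\leq e^{Cn^2z^2}$ and $|y_n-y_{n-1}|\leq Cnz^2e^{Cn^2z^2}$. Moreover, $Y_n(z/n)\to\Lambda(z)$ locally uniformly on $[0,\infty)$.
\end{lem}

\begin{proof}
Let $\Pi_{j,n}=c_{j+1}\cdots c_n$, with $\Pi_{n,n}=1$. These products are uniformly bounded, because $c_n\in(0,1)$ for large $n$. By \eqref{eq:rec},
\begin{equation}\label{eq:volterra}
y_{n+1}-y_n=-z^2\sum_{j=0}^nh_j\Pi_{j,n}y_j\,.
\end{equation}
Thus $|y_n|\leq1+Cz^2N\sum_{j<n}|y_j|$ for $n\leq N$. Gronwall's lemma gives the first bound, and \eqref{eq:volterra} then gives the second.

Now let $z_N\to z$. Let $f_N$ be the piecewise linear function on $[0,1]$ with $f_N(n/N)=Y_n(z_N/N)$. By the two bounds, the $f_N$ are uniformly bounded and uniformly Lipschitz. By \eqref{eq:coeffs}, $\Pi_{\lfloor N\tau\rfloor,\lfloor Ns\rfloor}\to(\tau/s)^{d+1}$ for $0<\tau<s$. Summing \eqref{eq:volterra} and using dominated convergence, we see that every subsequential limit $f$ satisfies
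\[
f(t)=1-z^2\int_0^t\int_0^s(\tau/s)^{d+1}f(\tau)\,\diff\tau\,\diff s\,.
\]
This equation has at most one continuous solution by Gronwall's lemma, and $t\mapsto\Lambda(zt)$ is a solution. Hence $Y_N(z_N/N)=f_N(1)\to\Lambda(z)$.
\end{proof}

\begin{lem}\label{lem:energy}
Assume \eqref{eq:coeffs} and \eqref{eq:variation}, and let $\bar z<2$. Then $Y_n(z)^2\leq C(1+nz)^{-d-1/2}$ for all $n$ and all $z\in[0,\bar z]$.
\end{lem}

\begin{proof}
We may assume $z>0$. Let $\tilde c_n=1-(d+1)/n$, and define the quadratic forms
\begin{align*}
E(p,q)&=(p-q)^2+z^2pq=\Big(1-\frac{z^2}{4}\Big)(p-q)^2+\frac{z^2}{4}(p+q)^2\,,\\
E_n(p,q)&=(p-q)^2+\frac{d+1}{n}(p-q)q+h_nz^2pq=p^2-(1+\tilde c_n-h_nz^2)pq+\tilde c_nq^2\,.
\end{align*}
As $z\leq\bar z<2$, we have $(p-q)^2+z^2(p^2+q^2)\leq CE(p,q)$. Therefore
\[
|E_n-E|\leq C\Big(\frac1{nz}+|h_n-1|\Big)E\,,\qquad|E_{n+1}-E_n|\leq C\Big(\frac1{n^2z}+|h_{n+1}-h_n|\Big)E\,.
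\]
Let $n_0=\lceil K/z\rceil\geq K/2$, where $K$ is large and independent of $z$. For $n\geq n_0$ we then have $E/2\leq E_n\leq2E$ and $\tilde c_n\geq1/2$. In particular, $E_n^{1/2}$ is a norm.

Set $\mathcal E_n=E_n(y_n,y_{n-1})$ and $\tilde y=(1+\tilde c_n-h_nz^2)y_n-\tilde c_ny_{n-1}$. Expanding, we find
\[
E_n(\tilde y,y_n)=\tilde c_n\mathcal E_n\,,\qquad y_{n+1}-\tilde y=(c_n-\tilde c_n)(y_n-y_{n-1})\,.
\]
Since $E_n(p,0)=p^2$, the triangle inequality gives
$E_n(y_{n+1},y_n)^{1/2}\leq(\tilde c_n^{1/2}+C|c_n-\tilde c_n|)\,\mathcal E_n^{1/2}$. Passing from $E_n$ to $E_{n+1}$, we obtain for $n\geq n_0$
\[
\mathcal E_{n+1}\leq\mathcal E_n\exp\Big(-\frac{d+1}{n}+C_1\epsilon_n+\frac{C_1}{n^2z}\Big)\,,\qquad\epsilon_n=|c_n-\tilde c_n|+|h_{n+1}-h_n|\,.
\]
The constant $C_1$ does not change when $K$ is increased. By \eqref{eq:coeffs} and \eqref{eq:variation}, $\sum_{j=n}^{2n}\epsilon_j\to0$. So for $K$ large enough, summing over dyadic blocks gives $C_1\sum_{j=n_0}^n\epsilon_j\leq\frac12\log(n/n_0)+1$. Also $\sum_{j\geq n_0}1/(j^2z)\leq2/K$. It follows that
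\[
\mathcal E_n\leq C(n/n_0)^{-d-1/2}\,\mathcal E_{n_0}\,,\qquad n\geq n_0\,.
\]
Finally, $n_0z\leq K+2$. Lemma~\ref{lem:MH} thus gives $\mathcal E_{n_0}\leq Cz^2$, and it also proves the claim for $n\leq n_0$. For $n\geq n_0$, the claim follows from $z^2y_n^2\leq C\mathcal E_n$.
\end{proof}

\begin{lem}\label{lem:compare}
If the iteration is admissible and \eqref{eq:S} holds, then $\|x_n-\Lambda(nT)\one_0\|^2=o(n^{-d})$.
\end{lem}

\begin{proof}
Fix $R\geq1$, and split $n^d\int(Y_n(z)-\Lambda(nz))^2\,\diff\mu(z)$ at $z=R/n$. The part below $R/n$ tends to $0$ by Lemma~\ref{lem:MH} and \eqref{eq:S}. The part above has upper limit at most $CR^{-1/2}$. This follows from \eqref{eq:decay} and \eqref{eq:moments}, together with \eqref{eq:tail} in case (J) and Lemma~\ref{lem:energy} in case (G). In case (G), $\mu$ is indeed supported in $[0,\bar z]$ for some $\bar z<2$. Now let $R\to\infty$.
\end{proof}

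\section{Proof of Theorem~\ref{thm:hom}}

\noindent\textbf{Equivalence of (i) and (ii).} Assume (ii), and let $f\in C_c(\R^d)$. By Cauchy--Schwarz,
\[
\sum_v\big(p_t(v)-\rho^{-1}g_t(v)\big)f(v/\sqrt t)=o(t^{-d/4})\,O(t^{d/4})=o(1)\,.
\]
With \eqref{eq:density}, this gives vague convergence to a probability measure, hence the weak convergence in (i).

Now assume this weak convergence. We expand the square and use $\|p_t\|^2=p_{2t}(0)$, \eqref{eq:density} and $\int g_1^2=g_2(0)$:
\[
t^{d/2}\|p_t-\rho^{-1}g_t\|^2=t^{d/2}p_{2t}(0)-\rho^{-1}g_2(0)+o(1)\,.
\]
As $g_2(0)=2^{-d/2}g_1(0)$, the equivalence follows.

\para{Both (ii) and (iii) imply \eqref{eq:S}.} Under (ii), $p_{2t}(0)=\|p_t\|^2=O(t^{-d/2})$. Under (iii), $\|x_n\|^2=O(n^{-d})$. By Lemma~\ref{lem:MH}, $Y_n\geq1/2$ on $[0,c/n]$ for large $n$, so $\mu([0,c/n])\leq4\|x_n\|^2=O(n^{-d})$. We may thus assume \eqref{eq:S} from now on.

\para{A seminorm.} Let $\mathcal G$ be the linear span of the functions $z\mapsto e^{-tz^2/2}$, and $\mathcal U$ that of the functions $z\mapsto\Lambda(tz)$, where $t>0$. For $F\in\mathcal G+\mathcal U$, let $K_F$ be the corresponding combination of the $g_t$ and $u(t,\cdot)$, so that $\widehat{K_F}(\xi)=F(|\xi|_Q)$. Define
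\begin{align*}
\Delta(F)&=\limsup_{r\to\infty}\,r^{d/2}\big\|F(rT)\one_0-\rho^{-1}r^{-d}K_F(\cdot/r)\big\|\,,\\
\|F\|_*&=\sup_{z\geq0}\,(1+z)^{d/2+1/4}|F(z)|\,.
\end{align*}
By \eqref{eq:moments}, $r^{d/2}\|F(rT)\one_0\|\leq C\|F\|_*$. By \eqref{eq:density} and Plancherel's identity,
\[
r^{-d}\sum_{v\in V}K_F(v/r)^2\to\rho\int K_F^2=\frac{\rho}{(2\pi)^d}\int F(|\xi|_Q)^2\,\diff\xi\leq C\|F\|_*^2\,.
\]
So $\Delta$ is a seminorm on $\mathcal G+\mathcal U$, and
\begin{equation}\label{eq:seminorm}
\Delta(F)\leq C\|F\|_*\,,\qquad\Delta(F(t\,\cdot))=t^{-d/2}\Delta(F)\,.
\end{equation}
By \eqref{eq:decay}, the map $t\mapsto\Lambda(t\,\cdot)$ is continuous on $(0,\infty)$ for $\|\cdot\|_*$, and $\|\Lambda(t\,\cdot)\|_*\leq C(1+t^{-d/2-1/4})$.

Statement (ii) says that $\Delta(e^{-z^2/2})=0$. We claim that (iii) says that $\Delta(\Lambda)=0$. By Lemma~\ref{lem:compare}, (iii) is this statement with $r$ restricted to the integers. For real $r$ and $n=\lfloor r\rfloor$,
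\[
\|\Lambda(rT)\one_0-\Lambda(nT)\one_0\|\leq Cn^{-d/2}\big\|\Lambda(\tfrac rn\,\cdot)-\Lambda\big\|_*=o(n^{-d/2})\,.
\]
Also $\|u(r,\cdot)-u(n,\cdot)\|=o(n^{-d/2})$, because by \eqref{eq:density} only $o(n^d)$ vertices lie between the two ellipsoids. This proves the claim.

By \eqref{eq:seminorm}, (ii) means that $\Delta$ vanishes on $\mathcal G$, and (iii) means that it vanishes on $\mathcal U$. It remains to show that $\Lambda$ lies in the $\|\cdot\|_*$-closure of $\mathcal G$, and $e^{-z^2/2}$ in that of $\mathcal U$.

\para{Approximation.} By \eqref{eq:decay}, $\Lambda$ is a $\|\cdot\|_*$-limit of compactly supported continuous functions. For such a function $F$, the product $e^{z^2/2}F(z)$ is a continuous function of $e^{-z^2/2}\in[0,1]$. By Weierstrass' theorem, for each $\epsilon>0$ there is a polynomial $q$ such that
\[
\big|F(z)-e^{-z^2/2}q(e^{-z^2/2})\big|\leq\epsilon\,e^{-z^2/2}\qquad\text{for all }z\geq0\,.
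\]
Thus $\Lambda$ lies in the closure of $\mathcal G$.

Conversely, the identity $e^{-s^2/2}=\int_s^\infty te^{-t^2/2}\,\diff t$ gives $g_1=c\int_0^\infty u(t,\cdot)\,t^{d+1}e^{-t^2/2}\,\diff t$. Taking Fourier transforms,
\[
e^{-z^2/2}=c\int_0^\infty\Lambda(tz)\,t^{d+1}e^{-t^2/2}\,\diff t\,.
\]
The integrand is continuous and absolutely integrable for $\|\cdot\|_*$. The integral is therefore a $\|\cdot\|_*$-limit of Riemann sums, and these belong to $\mathcal U$. \qed

\section{Proof of Theorem~\ref{thm:perc}}

We use two further known results. The first is that large holes in the infinite cluster are exponentially unlikely:
\begin{equation}\label{eq:holes}
\mathbb P\big(V\cap B(v,\ell)=\emptyset\big)\leq Ce^{-c\ell}\,,\qquad v\in\Z^d\,,
\end{equation}
before conditioning on $0\in V$. See \cite{DS} for $d=2$. For $d\geq3$, this follows from percolation in slabs \cite{GM}, applied to disjoint slabs that meet the ball.

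The second is Peller's inequality \cite[Sections 1.3 and 1.6]{AP}. Let $M,\bar M$ be bounded self-adjoint operators on two Hilbert spaces, and let $R$ be a bounded operator between them. For $F\in C_c^\infty(\R)$,
\[
\|F(M)R-RF(\bar M)\|\leq C\|F\|_{\dot B^1_{\infty,1}}\|MR-R\bar M\|\,.
\]
The Besov norm is at most $C\sum_{j\in\Z}2^j\min(\|F\|_\infty,4^{-j}\|F''\|_\infty)$. Hence
\begin{equation}\label{eq:peller}
\|F(M)R-RF(\bar M)\|\leq C\,N(F)\,\|MR-R\bar M\|\,,\qquad N(F):=\|F\|_\infty+\|F\|_\infty^{1/2}\|F''\|_\infty^{1/2}\,.
\end{equation}
Note also that $\|F'\|_\infty\leq CN(F)$.

Fix $\epsilon\in(0,1/4)$, and apply Theorem~\ref{thm:DG} with $\gamma=1-\epsilon$. By the Borel--Cantelli lemma, the following holds almost surely for all large $n$: we have $t_0(w)\leq n^\epsilon$ for all integer points $|w|\leq n^5$, and every point of $B(0,n^4)$ is within distance $n^\epsilon$ of $V$. We fix such an environment and take $n$ large. Theorem~\ref{thm:DG} with $v=w=0$ shows that \eqref{eq:S} holds.

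\subsection{Comparison at one scale}

Let $t\in[n,n^2]$ and $\eta=n^\epsilon t^{-1/2}\geq1/n$. Define the operators
\[
M=e^{-tT^2/2}\ \text{ on }\ell^2(V)\,,\qquad\bar Mf=g_t*f\ \text{ on }L^2(\R^d)\,,\qquad Jf=(g_t*f)|_V\,.
\]

\begin{lem}\label{lem:scale}
For all $F\in C_c^\infty(\R)$, we have $\|F(M)M^2\one_0-\rho^{-1}JF(\bar M)g_t\|\leq C\,N(F)\,\eta\,t^{-d/4}$.
\end{lem}

\begin{proof}
Write $G(y)=t^{-d/2}e^{-|y|/(C\sqrt t)}$, where $C$ may increase from line to line. Since $V\subset\Z^d$, Schur's test shows that a kernel bounded by $G(y-y')$ defines an operator of norm at most $C$ between any two of the spaces $\ell^2(V)$ and $L^2(\R^d)$. In particular $\|J\|\leq C$. As $\sqrt t\leq n$, we also have
\begin{equation}\label{eq:far}
g_t(y)+g_{2t}(y)\leq C\eta\,G(y)\qquad\text{if }|y|\geq n^2\,.
\end{equation}

\para{Heat kernel.} For $s\in\{t/2,t,2t\}$ and $v,w\in V$ with $|w|\leq n^5$, we claim that
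\begin{equation}\label{eq:kernel}
|p_s(v,w)-\rho^{-1}g_s(v-w)|\leq C\eta\,G(v-w)\,.
\end{equation}
If $|v-w|\leq s/C$, this is Theorem~\ref{thm:DG}, because $s^{-\gamma/2}\leq C\eta$. Otherwise we use Davies' argument \cite{Davies}. If $f$ is bounded and $a$-Lipschitz, then $\langle x,e^fWe^{-f}x\rangle\leq\cosh(a)\|x\|^2$ for all real $x$, by the symmetry of $W$. Taking $f=a\min(|\cdot-w|,|v-w|)$ gives
\[
p_s(v,w)\leq\exp\big(s(\cosh a-1)-a|v-w|\big)\,.
\]
For $|v-w|>s/C$ and a small constant $a$, this is at most $e^{-c|v-w|}$. The Gaussian $g_s(v-w)$ obeys the same bound up to a constant, and \eqref{eq:kernel} follows.

\para{Density.} Let $m(y)=\sum_{w\in V}g_{t/2}(w-y)$. Then $m\leq C$ and $|\nabla m|\leq Ct^{-1/2}$ everywhere. Summing \eqref{eq:kernel} over $v$ shows that $m=\rho+O(\eta)$ on $V\cap B(0,n^5)$. Every point of $B(0,n^4)$ is within distance $n^\epsilon$ of this set, so
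\begin{equation}\label{eq:m}
m(y)=\rho+O(\eta)\qquad\text{for all }|y|\leq n^4\,.
\end{equation}

\para{Intertwining.} Let $\chi$ be the multiplication by $(1-|y|/n^3)_+$, and set $R=J\chi$. Let $H$ be the matrix $(\rho^{-1}g_t(v-w))_{v,w\in V}$, which has norm at most $C$. Then
\[
MR-R\bar M=(M-H)J\chi+(HJ-J\bar M)\chi+J(\bar M\chi-\chi\bar M)\,.
\]
We show that each term has norm at most $C\eta$.

Let $\Pi$ be the projection onto the vertices $|w|\leq n^5$. Then $\|(M-H)\Pi\|\leq C\eta$ by \eqref{eq:kernel}, and $\|(I-\Pi)J\chi\|\leq C\eta$ by \eqref{eq:far}. This bounds the first term.

Since $g_t(v-w)g_t(w-y)=g_{2t}(v-y)\,g_{t/2}(w-\frac{v+y}2)$, the second term has kernel
\[
g_{2t}(v-y)\Big(\rho^{-1}m\Big(\frac{v+y}{2}\Big)-1\Big)\chi(y)\,.
\]
This is at most $C\eta\,G(v-y)$ in absolute value, by \eqref{eq:m} if $|v|\leq n^4$ and by \eqref{eq:far} otherwise.

The kernel of $\bar M\chi-\chi\bar M$ is bounded by $n^{-3}|y-y'|\,g_t(y-y')$. So the third term has norm at most $Cn^{-3}\sqrt t\leq C\eta$.

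\para{Conclusion.} By \eqref{eq:peller} and $\|g_t\|_{L^2}=Ct^{-d/4}$,
\[
\|F(M)Rg_t-RF(\bar M)g_t\|\leq CN(F)\,\eta\,t^{-d/4}\,.
\]
We now remove the cutoff. The function $f=F(\bar M)g_t$ has Fourier transform $F(\widehat{g_t})\,\widehat{g_t}$, and $0<\widehat{g_t}\leq1$. Hence
\[
\|(J-R)f\|\leq Cn^{-3}\big\||y|f\big\|_{L^2}\leq Cn^{-3}N(F)\|\nabla\widehat{g_t}\|_{L^2}\leq CN(F)\,\eta\,t^{-d/4}\,.
\]
In the same way, $\|(J-R)g_t\|\leq C\eta\,t^{-d/4}$. Finally, $M^2\one_0=p_{2t}$ and $Jg_t=g_{2t}|_V$, so \eqref{eq:kernel} gives $\|M^2\one_0-\rho^{-1}Jg_t\|\leq C\eta\,t^{-d/4}$. As $\|F(M)\|\leq N(F)$, these four estimates prove the lemma.
\end{proof}

\subsection{Summing over scales}

Let $k_j=2^j/n$. Let $j_*$ be the largest integer with $k_{j_*}\leq n^{-1/2}$, and set $k=k_{j_*}$. Put $\varphi_0=\varphi$ and $\varphi_j=\varphi-\varphi(2\,\cdot)$ for $j\geq1$, so that $\varphi(z/k)=\sum_{j=0}^{j_*}\varphi_j(z/k_j)$. Define $F_j$ on $(0,1]$ by
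\[
F_j(e^{-\zeta^2/2})\,e^{-\zeta^2}=\Lambda(2^j\zeta)\,\varphi_j(\zeta)\,,\qquad\zeta\geq0\,.
\]
As $\Lambda$ is an entire function of $\zeta^2$, $F_0$ extends to a fixed element of $C_c^\infty(\R)$. For $j\geq1$, $F_j$ is supported in $[e^{-2},e^{-1/8}]$, and we extend it by zero. By \eqref{eq:decay}, $\|F_j\|_\infty\leq C2^{-j(d+1)/2}$ and $\|F_j''\|_\infty\leq C4^j2^{-j(d+1)/2}$. Thus $N(F_j)\leq C2^{j(1-d)/2}$ for all $j\geq0$.

Apply Lemma~\ref{lem:scale} to $F_j$, with $t=k_j^{-2}\in[n,n^2]$. Then $F_j(M)M^2=\Lambda(nT)\varphi_j(T/k_j)$. Moreover, $JF_j(\bar M)g_t$ is the restriction to $V$ of the function with Fourier transform $\Lambda(n|\xi|_Q)\varphi_j(|\xi|_Q/k_j)$. Summing over $j$ and using $2^{j_*}\leq n^{1/2}$, we get
\begin{equation}\label{eq:low}
\begin{split}
\big\|\Lambda(nT)\varphi(T/k)\one_0-\rho^{-1}u_{n,k}\big\|&\leq C\sum_{j=0}^{j_*}2^{j(1-d)/2}\,n^\epsilon k_j^{1+d/2}\\
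&=Cn^{\epsilon-1-d/2}\sum_{j=0}^{j_*}2^{3j/2}\leq Cn^{-d/2-1/4+\epsilon}\,.
\end{split}
\end{equation}

It remains to compare $x_n$ with $\Lambda(nT)\varphi(T/k)\one_0$. For $z=2\sin(\theta/2)\leq k$ we have $\theta=z+O(z^3)$. So \eqref{eq:hilb} and \eqref{eq:decay} give
\[
|Y_n(z)-\Lambda(nz)|\leq C(z+nz^3)(1+nz)^{-(d+1)/2}\leq Cn^{-1/2}(1+nz)^{-(d+1)/2}\,.
\]
For $z>k$ we use \eqref{eq:tail} and \eqref{eq:decay}. Together with \eqref{eq:moments} and $k>n^{-1/2}/2$, this yields
\[
\|x_n-\Lambda(nT)\varphi(T/k)\one_0\|^2\leq Cn^{-d-1}\big(1+k^{-1}+\log n\big)\leq Cn^{-d-1/2}\,.
\]
Lemma~\ref{lem:smooth} gives $\|u_{n,k}-u(n,\cdot)\|^2\leq Cn^{-d-1/2}$. Combining these two bounds with \eqref{eq:low}, we obtain $\mathrm{Err}_n\leq Cn^{-d-1/2+2\epsilon}$. We conclude by letting $\epsilon\to0$ along a sequence. \qed

\section{Proof of Theorem~\ref{thm:lattice}}

Let $\theta(\xi)=\arccos\widehat\omega(\xi)$. The support of $\omega$ generates $\Z^d$, so $\widehat\omega<1$ on $[-\pi,\pi]^d\setminus\{0\}$. As $Q$ is invertible, $\theta(\xi)\geq c|\xi|$ on this cube. The measure $\mu$ is the image of the uniform law on the cube under $\xi\mapsto2\sin(\theta(\xi)/2)$. Hence \eqref{eq:S} holds.

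Write $\xi=rQ^{-1/2}\sigma$, with $r=|\xi|_Q$ and $\sigma\in S^{d-1}$. By the symmetry of $\omega$,
\[
\widehat\omega(\xi)=1-\frac{r^2}{2}+\Big(\kappa(\sigma)+\frac1{24}\Big)r^4+O(r^6)\,,\qquad\text{so that}\qquad\theta(\xi)=r-\kappa(\sigma)r^3+O(r^5)\,,
\]
uniformly in $\sigma$. Fix $k\in(0,1/2)$ so small that $\{r\leq2k\}\subset(-\pi,\pi)^d$ and $r/2\leq\theta\leq2r$ on this set.

\para{Reduction to an integral.} By Lemma~\ref{lem:smooth}, $\|u_{n,k}-u(n,\cdot)\|^2=O(n^{-d-1})$. By Poisson summation, the Fourier series of $u_{n,k}|_{\Z^d}$ equals $\Lambda(nr)\varphi(r/k)$ on the cube. That of $x_n$ is $P_n(\cos\theta)$. We apply Plancherel's identity to their difference.

The region $r>k$ contributes $O(n^{-d-1}\log n)$, by \eqref{eq:tail} and \eqref{eq:decay}. In the region $r\leq k$, we replace $P_n(\cos\theta)$ by $\Lambda(n\theta)$. By \eqref{eq:hilb}, the squared $L^2$ norm of this change is at most $C\int_0^kr^{d+1}(1+nr)^{-d-1}\,\diff r=O(n^{-d-1})$. Therefore
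\begin{gather}
\|x_n-u(n,\cdot)\|=I_n^{1/2}+O\big(n^{-(d+1)/2}\sqrt{\log n}\big)\,,\label{eq:reduction}\\
I_n=\frac{1}{(2\pi)^d(\det Q)^{1/2}}\int_{S^{d-1}}\int_0^k\big(\Lambda(n\theta)-\Lambda(nr)\big)^2r^{d-1}\,\diff r\,\diff\sigma\,.\notag
\end{gather}
The Fourier series of $(u(n,\cdot)*\psi)|_{\Z^d}$ equals $\Lambda(nr)$ on the cube, since $\widehat\psi$ is the indicator of the cube. So \eqref{eq:reduction} also holds with $u(n,\cdot)*\psi$ in place of $u(n,\cdot)$.

\para{Limit of the integral.} Substitute $r=n^{-1/3}\tau$. Then $n^{d+2/3}r^{d-1}\,\diff r=(nr)^{d+1}\tau^{-2}\,\diff\tau$. We have $|n\theta-nr|\leq C\tau^3$, so \eqref{eq:decay} gives
\[
(nr)^{d+1}\big(\Lambda(n\theta)-\Lambda(nr)\big)^2\leq C\min(1,\tau^6)\,.
\]
This bound is integrable against $\tau^{-2}\,\diff\tau$. For fixed $\tau>0$ and $\sigma$, we have $nr=n^{2/3}\tau\to\infty$ and $n\theta=nr-\kappa\tau^3+o(1)$. Set $\phi_n=n^{2/3}\tau-(d+1)\pi/4$. By \eqref{eq:bessel},
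\begin{align*}
(nr)^{d+1}\big(\Lambda(n\theta)-\Lambda(nr)\big)^2&=A^2\big(\cos(\phi_n-\kappa\tau^3)-\cos\phi_n\big)^2+o(1)\\
&=A^2\big(1-\cos(\kappa\tau^3)\big)\big(1-\cos(2\phi_n-\kappa\tau^3)\big)+o(1)\,.
\end{align*}
The term $o(1)$ has a vanishing integral by dominated convergence. So does the term containing $\cos(2\phi_n-\kappa\tau^3)$, by the Riemann--Lebesgue lemma in the variable $\tau$. Next, the substitution $w=\kappa\tau^3$ and an integration by parts give
\[
\int_0^\infty\frac{1-\cos(\kappa\tau^3)}{\tau^2}\,\diff\tau=\kappa^{1/3}\int_0^\infty\frac{\sin w}{w^{1/3}}\,\diff w=\kappa^{1/3}\,\Gamma(2/3)\sin\frac\pi3=\frac{\pi\,\kappa^{1/3}}{\Gamma(1/3)}\,.
\]
With the value of $A^2$ in \eqref{eq:bessel}, we see that $n^{d+2/3}I_n$ converges to the stated constant. By \eqref{eq:reduction}, so does $n^{d+2/3}\,\mathrm{Err}_n$.

\para{Positivity.} If $X$ has law $\omega$, then $24\kappa(\sigma)$ is the variance of $\langle Q^{-1/2}X,\sigma\rangle^2$, a variable of mean $1$. If $d\geq2$, we can choose $\sigma$ so that this variable vanishes with positive probability. Then $\kappa(\sigma)>0$, and the integral is positive by continuity. If $d=1$, then $\kappa=0$ exactly when $|X|$ is constant. As the support generates $\Z$, this means $\omega=\frac12(\one_1+\one_{-1})$. \qed

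\section{Proofs of Proposition~\ref{prop:counter} and Corollary~\ref{coro}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For every $\xi$, we have $\|x_n\|_{\ell^1}\geq|\widehat{x_n}(\xi)|=|P_n(\widehat\omega(\xi))|$.

(1) For the triangular lattice, $\widehat\omega$ is real and has mean $\omega(0)=0$, so it does vanish somewhere. It suffices to show that $|P_n(0)|\to\infty$. Set $w_n=(-1)^{\lfloor n/2\rfloor}P_n(0)$. The recursion $P_{n+1}(0)=b_nP_n(0)-c_nP_{n-1}(0)$ becomes
\[
w_0=1\,,\qquad w_{n+1}=|b_n|\,w_n+c_nw_{n-1}\,.
\]
All the $w_n$ are therefore positive. Moreover, $|b_n|+c_n=1+1/n+O(n^{-2})\geq1+1/(2n)$ for large $n$. Thus $m_n=\min(w_n,w_{n-1})$ satisfies $m_{n+2}\geq(1+\frac1{2n+2})\,m_n$ for large $n$, and $m_n\to\infty$.

(2) If $\omega$ is not symmetric, then $\lambda=\widehat\omega(\xi)$ is not real for some $\xi$. By \cite[Theorem 8.21.7]{Szego}, $|P_n(\lambda)|^{1/n}\to|\lambda+\sqrt{\lambda^2-1}|>1$, for the appropriate branch of the square root.

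Finally, each of \eqref{eq:BL} and (iii) implies $\|x_n\|=O(n^{-d/2})$. Since $x_n$ has $O(n^d)$ non-zero entries, $\|x_n\|_{\ell^1}$ would then be bounded. Weak convergence would also make it bounded, by the uniform boundedness principle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
By \eqref{eq:density},
\[
n^d\|\rho^{-1}u(n,\cdot)\|^2\to\rho^{-1}\int u(1,y)^2\,\diff y=\frac1{\rho\,|B|(\det Q)^{1/2}}\,.
\]
The first claim follows from (iii) and the triangle inequality. If $W$ has finite range, then $x_n-\rho^{-1}u(n,\cdot)$ has $O(n^d)$ non-zero entries. By Cauchy--Schwarz, its $\ell^1$ norm is at most $C(n^d\,\mathrm{Err}_n)^{1/2}\to0$. The weak convergence follows, because $\rho^{-1}\sum_vu(\lfloor t/\varepsilon\rfloor,v)\delta_{\varepsilon v}\to u(t,y)\,\diff y$ weakly by \eqref{eq:density}.
\end{proof}

\end{document}
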